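# Curve Reconstruction from Scalar Images: A Fourth-Power Mesh Threshold for Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsafack, Blanc-Féraud and Aubert proposed to recover filaments from a blurred scalar image by fitting the $\ell^1$ magnitude of a vector field, while penalizing its mass and divergence with a weight $\lambda$. We study this non-convex functional on the full planar grid of step $\delta$. For smooth decaying kernels, we bound the divergence of every local minimizer. For Gaussian blur and the unsmoothed functional, this yields an obstruction: if $\lambda$ tends to zero more slowly than $\delta^4$ and than the squared noise level, then on images of disjoint open filaments all local minimizers tend weakly to the zero field. The exponent $4$ is optimal. For algebraic arcs with positive slope and non-vanishing curvature, and noise $o(\delta^2)$, global minimizers converge to the oriented arc, up to sign, when $\lambda/\delta^4$ tends to a small positive constant. For the same arcs, they break into fragments when $\lambda=o(\delta^5)$.

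**Keywords:** inverse problems, curve reconstruction, divergence-measure fields, local minimizers, discretization.

## 1. Introduction

A filament can be encoded by its tangent vector field, whose divergence marks its endpoints. A microscope, however, records only a scalar intensity. One may therefore ask whether a divergence penalty still promotes curves when the data do not see orientation.

Laville et al. [8, 9] introduced the regularizer $\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}$ on the space $\mathcal V(\mathcal X)$ of divergence-measure fields, $\mathcal X\subset\mathbb R^2$. With finitely many measurements linear in $m$, their CROC functional has a minimizer that is a finite combination of curve measures
$$\langle\mu_\gamma,g\rangle=\int g(\gamma(t))\cdot\dot\gamma(t)\,dt .$$
Tsafack, Blanc-Féraud and Aubert [10] proved that restricting CROC to Lebesgue densities preserves its infimum, and they minimize it on a grid. For scalar images $O$, they proposed
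$$\min_{m\in\mathcal V(\mathcal X)}\ \underbrace{\tfrac12\|O-\Phi|m|\|_{\mathcal H}^2}_{\text{intensity fit}}+\lambda\big(\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV}\big),\tag{S}$$
where $|m|=|m_1|+|m_2|$ and $\Phi$ is the blur. They report successful experiments and leave the analysis of (S) open.

We know of no recovery theorem or lower bound for the discretization of (S). The closest other work, by Arthaud, Chambolle and Duval [1], extracts curves by solving convex flow problems with prescribed endpoints and then moving the endpoints. For point sources, the fine-grid limit of convex deconvolution was analysed by Duval and Peyré [6].

### 1.1 Contributions

In Section 3 we observe that local minimizers of (S) have no endpoints. We then prove a quantitative version for every local minimizer on the grid (Theorem 3.2). It covers smooth decaying kernels, arbitrary data, and the smoothing of the absolute value used in [10].

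In Section 4 we take Gaussian blur, no smoothing, noise $o(\delta^2)$, and an algebraic arc $\gamma$ with positive slope and non-vanishing curvature. As $\delta,\lambda\to0$, Theorem 4.3 gives three regimes.

| Parameter | Minimizers | Behaviour |
|---|---|---|
| $\lambda\gg\delta^4$ | all local | the field and its divergence vanish |
| $\lambda\sim\Lambda\delta^4$, $0<\Lambda<\Lambda_0$ | global | the field tends to $\pm\mu_\gamma$ |
| $\lambda\ll\delta^5$ | global | the total divergence grows at least like $1/\delta$ |

The first line holds for any finite family of disjoint open $C^1$ filaments (Corollary 3.4). Thus the scalar model can recover an open curve, but the recovery is an effect of the mesh, and $\lambda$ has to be tuned to it.

## 2. Preliminary Concepts and Notations

**Definition 2.1 (Acquisition).** Let $\mathcal H$ be a real Hilbert space and $\phi:\mathbb R^2\to\mathcal H$. Set $\Phi\nu=\int\phi\,d\nu$ and $\Phi^*p=\langle p,\phi(\cdot)\rangle$. We use two assumptions.

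- **(K)** The kernel $\phi$ is $C^{14}$, its partial derivatives of order at most $14$ have norm at most $A$, and $\|\phi(x)\|\le A/(1+|x|)$, for some $A\ge1$.
- **(G)** $\mathcal H=L^2(\Omega)$ for a non-empty bounded open set $\Omega$, and $\phi(x)=h(\cdot-x)$ with $h(u)=e^{-|u|^2/2\sigma^2}$.

Assumption (K) holds for Gaussian and Airy kernels observed on a bounded window or at finitely many pixels. In particular, (G) implies (K).

**Definition 2.2 (Grid fields).** Let $0<\delta\le1$. An edge $e=(x,i)$ joins its *base* $x_e=x\in\delta\mathbb Z^2$ to its *head* $x+\delta\mathbf e_i$. A field is a summable family of real fluxes $w=(w_e)$, with
$$\operatorname{div}w(x)=\sum_{i=1}^2\big(w_{(x,i)}-w_{(x-\delta\mathbf e_i,i)}\big).$$
The vector measure $m_w$ has mass $\delta(w_{(x,1)},w_{(x,2)})$ at $x$. It corresponds to the pixel density $w/\delta$.

**Definition 2.3 (Discrete functional).** For $\epsilon\in[0,1]$, let $\psi(s)=\sqrt{s^2+\epsilon}-\sqrt\epsilon$. Define the intensity $\nu_w$, the mass and the total divergence by
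$$\int g\,d\nu_w=\delta\sum_e\psi(w_e)g(x_e),\qquad M(w)=\nu_w(\mathbb R^2),\qquad D(w)=\sum_x\psi(\operatorname{div}w(x)).$$
For $\lambda,\alpha>0$, set
$$E(w)=\tfrac12\|O-\Phi\nu_w\|^2+\lambda M(w)+\alpha D(w).$$
Local minimality refers to the $\ell^1$ norm.

This is the scheme of [10, Section 5.1], applied to (S) with the kernel sampled at grid points. The choice $\alpha=\lambda$ is consistent with (S). Leaving the finite differences unscaled corresponds to $\alpha=\lambda\delta$.

When $\epsilon=0$, we have $\nu_w=|m_w|$, and a unit flux along an open path has $D=2$. Summation by parts then gives
$$\langle m_w,\nabla g\rangle=-\sum_xg(x)\operatorname{div}w(x)+O(\delta M(w)),\qquad g\in C_c^2(\mathbb R^2).\tag{1}$$

Global minimizers exist under (K). Indeed, a minimizing sequence is bounded in $\ell^1$, so a subsequence converges edgewise. The data term converges by the decay of $\phi$, and Fatou's lemma applies to $M$ and $D$.

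We shall compare $E$ with the positive BLASSO [3, 5], which contains no curve prior:
$$B(\nu)=\tfrac12\|O-\Phi\nu\|^2+\lambda\nu(\mathbb R^2),\qquad\nu\ge0 .$$

**Lemma 2.4.** *Assume (G). If $\nu_j,\nu_0$ are finite positive measures and $\Phi\nu_j\to\Phi\nu_0$, then $\nu_j\overset*\rightharpoonup\nu_0$ locally.*

*Proof.* Translate so that $0\in\Omega$. The functions $\Phi\nu_j(u)/h(u)=\int e^{u\cdot x/\sigma^2}h(x)\,d\nu_j(x)$ are convex and converge in $L^2(\Omega)$, hence uniformly near $0$. The measures $h\nu_j$ thus have a uniformly bounded exponential moment and are tight. Each limit point has the same Laplace transform as $h\nu_0$ near $0$, so it equals $h\nu_0$. □

## 3. Local Minimizers: Loss of Endpoints

Without a grid, the obstruction has a short proof.

**Proposition 3.1.** *Assume (K), and let $\mathcal X$ be bounded and open. If $m$ is a local minimizer of (S) for the norm of $\mathcal V(\mathcal X)$, then $\operatorname{div}m=0$ and $|m|$ minimizes $B$ among positive measures on $\mathcal X$.*

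*Proof.* Put $a=\Phi^*(O-\Phi|m|)-\lambda$. If $a>0$ on a disc in $\mathcal X$, choose an $|m|$-negligible circle $c$ in it. Adding $s\mu_c$, $s>0$, changes the energy by $-s\int a\,d|\mu_c|+O(s^2)$, contradicting minimality. Hence $a\le0$ on $\mathcal X$.

Varying the amplitude of $m$ gives $\lambda\|\operatorname{div}m\|_{\rm TV}=\int a\,d|m|$, so both sides vanish. The conditions $a\le0$ and $\int a\,d|m|=0$ characterize the minimizers of $B$. □

On a grid, the field may occupy every edge in a region, so there need not be a loop disjoint from it. The bound on $a$ nevertheless survives up to order $\delta^2$.

**Theorem 3.2 (Endpoint bound).** *Assume (K). Let $w$ be a local minimizer of $E$, and put*
$$r=O-\Phi\nu_w,\qquad\varrho=\|r\|+\delta^2(1+M(w)).$$
*Then, with $C$ depending only on $A$,*
$$\sup\Phi^*r\le\lambda+C\delta^2\varrho,\tag{2}$$
$$\alpha D(w)\le C\delta^2\varrho\,M(w).\tag{3}$$
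*If $\epsilon=0$, then for every finite positive measure $\nu$,*
$$E(w)\le B(\nu)+C\delta^2\varrho\,\nu(\mathbb R^2).\tag{4}$$

*Proof.* Inequality (2) is proved in Appendix A. Put $a=\Phi^*r-\lambda$ and $\tau=\sup a_+$. Differentiate $s\mapsto E(sw)$ at $s=1$ and use $\psi(s)\le s\psi'(s)\le2\psi(s)$. This gives
$$\alpha D(w)\le\int a\,d\nu_w+\tau M(w)\le2\tau M(w),$$
which proves (3).

For $\epsilon=0$, the same derivative gives $\alpha D(w)=\int a\,d\nu_w$. By convexity,
$$B(\nu)\ge B(\nu_w)-\int a\,d(\nu-\nu_w)\ge E(w)-\tau\nu(\mathbb R^2).\qquad\square$$

For $\epsilon=0$ and fixed $O,\lambda$, taking $\nu=0$ in (4) bounds $\varrho$ and $M$. All local minimizers then satisfy $D=O(\delta^2)$ if $\alpha=\lambda$, and $D=O(\delta)$ if $\alpha=\lambda\delta$.

**Remark 3.3 (Finite grids).** The proof only rescales $w$ or adds pixel loops inside $\{\Phi^*r>\lambda\}$. It therefore applies to the finite grid of [10] whenever $\Phi^*r\le\lambda$ at all points within $2\delta$ of $\mathbb R^2\setminus\mathcal X$. For a non-negative point spread function, it suffices that $\Phi^*O\le\lambda$ there.

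**Corollary 3.4 (Failure above $\delta^4$).** *Assume (G), $\epsilon=0$ and $\alpha=\lambda$. Let $O=\Phi\nu_0+\eta$, where $\nu_0$ is a finite positive measure on a compact Lebesgue-null set with connected complement. Suppose that $\lambda\to0$ and $\delta^4+\|\eta\|^2=o(\lambda)$. Then any local minimizers satisfy*
$$|m_w|\overset*\rightharpoonup\nu_0,\qquad D(w)\to0,\qquad m_w\overset*\rightharpoonup0 .$$

*Proof.* Let $M_0=\nu_0(\mathbb R^2)$. Inequality (4) with $\nu=\nu_0$ and Young's inequality give
$$\tfrac14\|r\|^2+\lambda(M+D)\le\lambda M_0+\tfrac12\|\eta\|^2+C'\delta^4(1+M).$$
Hence $r\to0$ and $\limsup(M+D)\le M_0$. Lemma 2.4 yields $|m_w|\overset*\rightharpoonup\nu_0$. Thus $\liminf M\ge M_0$, and $D\to0$.

By (1), any limit point $m$ of $m_w$ is divergence-free, so $m=\nabla^\perp u$ with $u\in BV_{\rm loc}(\mathbb R^2)$. The function $u$ is constant on the connected complement of the given null set. Therefore $m=0$. □

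The intensity is thus recovered, while the vector field averages to zero.

## 4. Recovery at the Critical Scale

Throughout this section we assume (G), $\epsilon=0$ and $\alpha=\lambda$. We use the coordinates $t=x_1+x_2$ and $y=x_2$. The grid is again $\delta\mathbb Z^2$, and the two edges based at $(t,y)$ have heads $(t+\delta,y)$ and $(t+\delta,y+\delta)$.

**Definition 4.1 (Admissible arc).** An arc $\Gamma=\{y=\theta(t):t\in I\}$, with $I$ a compact interval of length $L>0$, is *admissible* if:

- $\theta$ is real analytic near $I$, with $0<\theta'<1$ and $\theta''\neq0$ on $I$;
- some polynomial $P$ vanishes on $\Gamma$, while $\nabla P$ does not vanish identically there.

Examples are compact arcs of circles, ellipses and parabolas with finite positive slope in the original coordinates. No alignment with the grid is required.

In the original coordinates, $\Gamma$ is parametrized by $\gamma(t)=(t-\theta(t),\theta(t))$. Its intensity $\nu_0=|\mu_\gamma|$ is the image of $dt$ under $\gamma$.

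The threshold constant is defined by a projection. Set
$$\mathcal K=\{p\in\mathcal H:\ \Phi^*p\ge0\text{ on }\mathbb R^2,\ \Phi^*p=0\text{ on }\Gamma\},\qquad\xi=\frac1{24}\int_I\partial_y^2\phi(t,\theta(t))\,dt .$$
Let $p_*$ be the projection of $\xi$ onto the closed convex cone $\mathcal K$, and put
$$q_*=\Phi^*p_*,\qquad\kappa(t)=\tfrac12\partial_y^2q_*(t,\theta(t)),\qquad E_0=\tfrac12\|p_*\|^2,\qquad\Lambda_0=E_0/2 .$$
The next lemma verifies a source condition in the spirit of [4].

**Lemma 4.2.** *For an admissible arc, $E_0>0$ and $\int_I\kappa=24E_0$. Moreover, $\kappa>0$ outside a finite set.*

*Proof.* Take a non-zero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$, and set $p=h^{-1}P(-\sigma^2\nabla)^2\chi$, in the original coordinates. Integration by parts gives
$$\Phi^*p(x)=P(x)^2\,h(x)\int e^{u\cdot x/\sigma^2}\chi(u)\,du .$$
Thus $p\in\mathcal K$. On $\Gamma$ we have $\partial_tP=-\theta'\partial_yP$, so $\partial_yP\not\equiv0$ there and $\langle\xi,p\rangle>0$. Hence $p_*\ne0$.

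The projection identity $\langle\xi,p_*\rangle=\|p_*\|^2$ gives the value of the integral. Finally, $\kappa$ is non-negative, analytic near $I$, and not identically zero. □

**Theorem 4.3 (Three regimes).** *Let $\Gamma$ be admissible and $O=\Phi|\mu_\gamma|+\eta$. Let $\delta\to0$, $\lambda\to0$ and $\|\eta\|=o(\delta^2)$.*

1. *If $\lambda/\delta^4\to\infty$, any local minimizers satisfy $m_w\overset*\rightharpoonup0$ and $D(w)\to0$.*
2. *If $\lambda/\delta^4\to\Lambda\in(0,\Lambda_0)$, any global minimizers satisfy $D(w)\to2$ and, for suitable signs, $\pm m_w\overset*\rightharpoonup\mu_\gamma$.*
3. *If $\lambda/\delta^5\to0$, any global minimizers satisfy $\liminf\delta D(w)\ge L$.*

*In all three cases, $|m_w|\overset*\rightharpoonup|\mu_\gamma|$ locally.*

Recovery comes from a difference in thickness. The lattice path closest to $\Gamma$ has mean squared offset $\delta^2/12$ in $y$, whereas loops cost at least $\delta^2/8$. The data term detects this difference at order $\delta^4$, and it competes with the price $2\lambda$ of the endpoints. The next two propositions, proved in Appendices B and C, make this precise.

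**Proposition 4.4 (Upper bounds).** *In the setting of Theorem 4.3, if $\lambda/\delta^4\to\Lambda<\infty$, then*
$$\limsup\delta^{-4}\min E\le E_0+\Lambda(L+2).$$
*If $\lambda=o(\delta^5)$, then $\min E=o(\delta^4)$.*

**Proposition 4.5 (Lower bound).** *Let $\Gamma$ be admissible. Consider fields with $M(w)+D(w)$ bounded and $|m_w|\overset*\rightharpoonup\nu_0$ as $\delta\to0$. Along a subsequence, $m_w\overset*\rightharpoonup F(t)\mu_\gamma$, where $F\in BV(\mathbb R)$, $|F|\le\mathbb 1_I$ and $\operatorname{Var}_{\mathbb R}F\le\liminf D(w)$. Moreover,*
$$\liminf\delta^{-2}\int q_*\,d|m_w|\ \ge\ 2E_0+\frac1{24}\int_I\kappa\,(1-|F|)\,dt .$$

*Proof of Theorem 4.3.* Statement 1 follows from Corollary 3.4. For the others, note that $q_*$ vanishes on $\Gamma$, so
$$-\langle r,p_*\rangle=\int q_*\,d|m_w|+o(\delta^2).\tag{5}$$

*Statement 2.* Proposition 4.4 bounds $M+D$ and gives $r\to0$. By Lemma 2.4, $|m_w|\overset*\rightharpoonup\nu_0$ and $\liminf M\ge L$. From any subsequence, extract one along which $D\to D_\infty$ and the conclusion of Proposition 4.5 holds.

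We have $\frac12\|r\|^2\ge-\delta^2\langle r,p_*\rangle-\delta^4E_0$. Combining this with (5) and both propositions gives
$$\frac1{24}\int_I\kappa(1-|F|)+\Lambda D_\infty\le2\Lambda.\tag{6}$$
Let $s=\|F\|_\infty\le1$. Since $D_\infty\ge\operatorname{Var}F\ge2s$, Lemma 4.2 and (6) yield
$$(E_0-2\Lambda)(1-s)\le0 .$$
Thus $s=1$. Now (6) forces $D_\infty=\operatorname{Var}F=2$ and $|F|=1$ almost everywhere on $I$. Hence $F=\pm\mathbb 1_I$, which proves the statement.

*Statement 3.* Proposition 4.4 gives $\|r\|=o(\delta^2)$. Therefore $|m_w|\overset*\rightharpoonup\nu_0$ locally, and $\int q_*\,d|m_w|=o(\delta^2)$ by (5).

Write $z=(y-\theta(t))/\delta$, and fix $\zeta>0$ with $2\zeta<\min_I\min(\theta',1-\theta')$. Let $J\subset I$ be a finite union of closed intervals on which $\kappa>0$. On a fixed thin tube around $\Gamma$ over $J$, we have $q_*\ge c\delta^2z^2$ with $c>0$.

Call an edge based in this tube *good* if $|z(x_e)|\le\zeta$, and *bad* otherwise. The bad edges carry mass $\delta\sum|w_e|=o(1)$. If $J'\subset\operatorname{int}J$ is another finite union of closed intervals, the good edges over $J'$ therefore carry mass $|J'|+o(1)$.

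For small $\delta$, the head of such an edge lies in the tube and has $|z|>\zeta$. Its two outgoing edges are thus bad. Its other incoming edge is also bad, because the two bases differ by $1$ in $z$. Each bad edge meets at most two such heads. Summing $|\operatorname{div}w|$ over the heads gives $\delta D(w)\ge|J'|-o(1)$. By Lemma 4.2, $|J'|$ can be taken arbitrarily close to $L$. □

## Conclusion

The scalar functional (S) has no local minimizer with endpoints. For Gaussian blur and noise $o(\delta^2)$, the global minimizers of its unsmoothed discretization can still recover an admissible arc with bounded divergence. As $\delta,\lambda\to0$, this requires $\delta^5\lesssim\lambda\lesssim\delta^4$, and the upper scale is attained.

We have not determined the behaviour for $\delta^5\lesssim\lambda\ll\delta^4$, nor the best constant $\Lambda_0$. Recovery of general arcs and the case of the Euclidean magnitude also remain open.

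## A. Proof of inequality (2)

Put $a=\Phi^*r-\lambda$ and $b=a/(A\varrho)$. The partial derivatives of $b$ of orders $1$ to $14$ are bounded by $1$, and $b(x)\le1/(1+|x|)$.

Suppose that $T=\sup b>K\delta^2$. We derive a contradiction for $K$ large, depending only on $A$. The constants $C,C_1$ below do not depend on $K$. Since $T\le1$, the step $\delta<K^{-1/2}$ is small.

The function $T-b$ is non-negative, with Hessian of norm at most $2$. Glaeser's inequality gives $|\nabla b|^2\le4(T-b)$, so $\sqrt{T-b}$ is $1$-Lipschitz. Consequently, some grid point has $b\ge0.9T$, and
$$b(x)\ge0.7T\quad\Longrightarrow\quad b>T/2\ \text{ on }Q(x):=x+[-100\delta,100\delta]^2.\tag{7}$$

*Step 1: Most loops are balanced.* Let $\ell^x$ be the unit circulation around the square $x+[0,\delta]^2$. It is divergence-free, and its four edges have bases $x$, $x$, $x+\delta\mathbf e_1$, $x+\delta\mathbf e_2$. Call it *balanced* if, for some choice of signs,
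$$\Big|\sum_{e\in\ell^x}\pm b(x_e)\Big|\le C_1\delta^{14}.$$
We claim that, for suitable $C_1$, a square $Q$ as in (7) cannot contain $37$ edge-disjoint unbalanced loops.

Let $\epsilon=0$, and let $v$ be a loop in $Q$. The one-sided derivatives of $E$ in the directions $\pm v$ are non-negative, so
$$\pm\sum_{e\in v,\ w_e\ne0}a(x_e)\operatorname{sgn}(w_e)v_e+\sum_{e\in v,\ w_e=0}a(x_e)\le0 .$$
As $a>0$ on $Q$, the second sum is empty and the first vanishes. Every loop in $Q$ is balanced.

For $\epsilon>0$ we use a dimension count, as in the analysis of low-rank factorizations [2]. Stationarity gives $\sum b(x_e)\psi'(w_e)v_e=0$ for each loop $v$. An unbalanced loop in $Q$ therefore has an edge with
$$b(x_e)(1-|\psi'(w_e)|)>C_1\delta^{14}/4.\tag{8}$$

Suppose there are $37$ edge-disjoint such loops. Polynomials of degree at most $7$ form a space of dimension $36$. We can thus choose a combination $v$ of the loops, with largest coefficient of modulus $1$, such that $\sum\psi'(w_e)v_e\pi(x_e)=0$ for all these polynomials $\pi$. The second-order condition and Taylor's formula for $\phi$ give
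$$\delta\sum a(x_e)\psi''(w_e)v_e^2\le\delta^2\Big\|\sum\psi'(w_e)v_e\phi(x_e)\Big\|^2\le C\delta^{18}.$$
Now $\psi''(s)=(1-\psi'(s)^2)/\sqrt{s^2+\epsilon}$ and $\sqrt{w_e^2+\epsilon}\le(1+M)/\delta\le\varrho/\delta^3$. By (8), the left side is at least $C_1\delta^{18}/4$. Choosing $C_1>4C$ proves the claim.

*Step 2: A product estimate.* Define the commuting difference operators
$$Gb(x)=b(x+\delta\mathbf e_1)-b(x+\delta\mathbf e_2),\qquad Hb(x)=b(x+\delta\mathbf e_1)+b(x+\delta\mathbf e_2)-2b(x).$$
Let $x$ be a grid point with $b(x)\ge0.7T$. On $Q(x)$ we have $T/2<b\le T$, and $T/2>C_1\delta^{14}$. A balanced loop there must have two signs of each kind. Its signed sum is then $\pm Gb$ or $\pm Hb$, so $|Gb\,Hb|\le C\delta^{14}$ at its lower left corner.

The square $Q(x)$ contains $49$ mutually edge-disjoint blocks of $27\times27$ loops. By Step 1, one block is entirely balanced.

Let $\pi$ be the Taylor polynomial of $b$ of degree $13$ at $x$. On $Q(x)$, the functions $G\pi,H\pi$ differ from $Gb,Hb$ by $O(\delta^{14})$. The polynomial $G\pi\,H\pi$ has degree at most $26$ and is $O(\delta^{14})$ at the $27\times27$ corners of the block. Interpolation, after rescaling by $\delta$, extends this bound to $Q(x)$.

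By compactness, polynomials of bounded degree on a square satisfy $\sup|\pi_1|\sup|\pi_2|\le C\sup|\pi_1\pi_2|$. We conclude that
$$|Hb(x)|\ \sup_{Q(x)}|Gb|\le C\delta^{14}.\tag{9}$$

*Step 3: A point where $Hb$ is not small.* The set $\{b>T/2\}$ lies in the disc $|x|<\delta^{-2}$. Start from a grid point with $b\ge0.9T$. Repeatedly move by $\delta\mathbf e_1$ or $\delta\mathbf e_2$, choosing the larger value of $b$.

Each move lowers $b$ by at most $|Hb|/2$, and the path leaves the disc within $n=\lfloor4\delta^{-3}\rfloor$ moves. Hence some grid point $x^0$ satisfies
$$b(x^0)\ge0.8T,\qquad|Hb(x^0)|\ge0.2T/n\ge2\delta^5 .$$

*Step 4: Propagation.* Put $x^j=x^0+j\delta(\mathbf e_1-\mathbf e_2)$. Then
$$b(x^{j+1})-b(x^j)=Gb(x^j-\delta\mathbf e_2),\qquad Hb(x^{j+1})-Hb(x^j)=HGb(x^j-\delta\mathbf e_2).$$
As long as $b(x^j)\ge0.7T$ and $|Hb(x^j)|\ge\delta^5$, inequality (9) bounds both increments by $C\delta^9$. Over $n$ steps they total at most $C\delta^6<\min(\delta^5,0.1T)$.

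By induction, $b(x^n)\ge0.7T$. But $|x^n-x^0|>2\delta^{-2}$, so $x^n$ lies outside the disc. This contradiction proves (2). □

## B. Proof of Proposition 4.4

For a grid point $x=(t,y)$ with $t\in I$, write $z=z(x)=(y-\theta(t))/\delta$. We start with a classical lattice-point estimate.

**Lemma B.1.** *Let $\omega$ have bounded variation and compact support. For any interval $J\subset I$ and $g\in C^1(\bar J)$,*
$$\Big|\delta\sum_{x:\,t\in J}\omega(z)g(t)-\int_{\mathbb R}\omega\int_Jg\Big|\le C_\omega\,\delta^{1/3}\big(\|g\|_\infty+\|g'\|_{L^1(J)}\big).$$

*Proof.* Van der Corput's estimate [7, Chapter 1] states that if $|f''|\ge\rho>0$ on $[k_0,k_1]$, then
$$\Big|\sum_{k=k_0}^{k_1}e^{2\pi if(k)}\Big|\le\big(|f'(k_1)-f'(k_0)|+2\big)\big(4\rho^{-1/2}+3\big).$$
For $1\le j\le1/\delta$, it gives $S_j:=|\sum_{k\delta\in J}e^{2\pi ij\theta(k\delta)/\delta}|\le C(j/\delta)^{1/2}$.

The Erdős–Turán inequality [7, Chapter 2] bounds the unnormalized discrepancy of these points $\theta(k\delta)/\delta$ modulo $1$ by $C\big((\delta n)^{-1}+\sum_{j\le n}S_j/j\big)$. For $n=\lceil\delta^{-1/3}\rceil$, this is $O(\delta^{-2/3})$. Integration by parts against the periodization of $\omega$ proves the case $g=1$. Abel summation gives the general case. □

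**Lemma B.2.** *Let $\omega\ge0$ be as above, and let $\rho$ have locally bounded variation, with*
$$\int\omega=1,\qquad\int z\omega=\int\rho\omega=0,\qquad\int z\rho\omega\ne0 .$$
*There are functions $b_0,b_1$ on $I$, whose supremum norms and variations tend to $0$ with $\delta$, such that the weights $W(x)=\omega(z)\big(1+b_0(t)+b_1(t)\rho(z)\big)$ satisfy*
$$\delta\sum_{x:\,t\in I}W(x)\phi(x)=\Phi\nu_0+12\,\delta^2\Big(\int z^2\omega\Big)\xi+o(\delta^2).$$

*Proof.* Split $I$ into $n=\lceil\delta^{-1/10}\rceil$ equal intervals $J$. On each, we seek polynomials $b_0,b_1$ of degree at most $20$ such that
$$\delta\sum_{x:\,t\in J}W(x)\big(g_0(t)+zg_1(t)\big)=\int_Jg_0\tag{10}$$
for all polynomials $g_0,g_1$ of degree at most $20$.

This is a square linear system. Divide it by $|J|$ and rescale $J$ to $[0,1]$. By Lemma B.1, its right-hand side is $O(n\delta^{1/3})$, and its matrix is within $O(n\delta^{1/3})$ of that of the non-degenerate form
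$$\int_0^1b_0g_0+\Big(\int z\rho\omega\Big)\int_0^1b_1g_1 .$$
For small $\delta$ there is thus a solution of size $O(n\delta^{1/3})$. Its variation on $I$, including jumps, is $O(n^2\delta^{1/3})=o(1)$.

Now expand
$$\phi(x)=\phi_0(t)+\delta z\,\phi_1(t)+\tfrac12\delta^2z^2\phi_2(t)+O(\delta^3),\qquad\phi_i(t)=\partial_y^i\phi(t,\theta(t)).$$
On each $J$, the functions $\phi_0,\phi_1$ are polynomials of degree $20$ up to an error $O(n^{-21})=o(\delta^2)$. By (10), the first two terms contribute $\Phi\nu_0+o(\delta^2)$. Lemma B.1, applied to $z^2\omega$, gives the contribution of the third. □

Fix $0<\zeta<1/2$. The weights $W$ used below are non-negative for small $\delta$.

*Step 1: Three lattice paths.* Take $\rho(z)=\lfloor z+\frac12\rfloor$. Let $\omega=1-2\zeta$ on $\{\rho=0\}$, $\omega=\zeta$ on $\{\rho=\pm1\}$, and $\omega=0$ elsewhere. Then $\int z^2\omega=\frac1{12}+2\zeta$.

Since $0<\theta'<1$, the grid points with $\rho(z)=j$ form a directed lattice path for each $j$. For $j\in\{-1,0,1\}$, put the flux $W(x)$ on the edge that leaves $x$ along its path. This defines a field $v\ge0$.

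Along each path, the flux is a constant plus a function whose supremum norm and variation are $o(1)$. The three constants sum to $1$. Therefore
$$D(v)\le2+o(1),\qquad M(v)\to L,\qquad\delta^{-2}\Phi(|m_v|-\nu_0)\to(1+24\zeta)\xi .$$

*Step 2: Reduction of the residual.* The cone $\mathcal K$ is the polar of the convex cone
$$\mathcal T=\{\Phi(c\nu_0-\nu):\ c\ge0,\ \nu\ge0\text{ finitely supported}\}.$$
The vector $\xi-p_*$ lies in the polar of $\mathcal K$, which is $\overline{\mathcal T}$. Choose $c,\nu$ with $\|\xi-p_*-\Phi(c\nu_0-\nu)\|\le\zeta$.

For each atom $x$ of $\nu$, put a flux $\delta\nu(\{x\})$ on one edge based at a nearest grid point. The resulting field $v'\ge0$ satisfies $\Phi|m_{v'}|=\delta^2\Phi\nu+O(\delta^3)$ and $M(v')+D(v')=O(\delta)$.

Intensities of non-negative fields add. Hence $w=(1-c\delta^2)v+v'$ satisfies
$$\lim\delta^{-2}\Phi(|m_w|-\nu_0)=p_*+O(\zeta),\qquad\limsup\,(M(w)+D(w))\le L+2 .$$
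Letting $\zeta\to0$ proves the first bound.

*Step 3: Isolated edges.* Take instead $\omega=\mathbb 1_{[-\zeta,\zeta]}/(2\zeta)$ and $\rho(z)=z$. Put the flux $W(x)$ on the edge $(x,1)$. Then
$$\|r\|\le4\zeta^2\delta^2\|\xi\|+o(\delta^2),\qquad M\to L,\qquad D\le2M/\delta .$$
If $\lambda=o(\delta^5)$, it follows that $\limsup\delta^{-4}\min E\le8\zeta^4\|\xi\|^2$. Let $\zeta\to0$. □

## C. Proof of Proposition 4.5

*Layer $k$* is the set of edges based on the line $t=k\delta$. With edge sums taken over this layer, set
$$F_k=\sum w_e,\qquad N_k=\sum|w_e|,\qquad g_k=N_k-|F_k|,\qquad d_k=\sum_{x:\,t=k\delta}|\operatorname{div}w(x)| .$$
For $k\delta\in I$, let $(k\delta,y_k)$ be the grid point whose offset $z_k$ lies in $[-\frac12,\frac12)$. Let $n_k$ be the sum of $|w_e|$ over the two edges based there, and put
$$o_k=N_k-n_k,\qquad u_k=(n_k-o_k-|F_k|)_+,\qquad c_k=\sum|w_e|\min(z(x_e)^2,1).$$

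The following lemma says that opposite fluxes cannot both stay at the best grid point in two consecutive layers without creating divergence.

**Lemma C.1.** *If $k\delta$ and $(k+1)\delta$ belong to $I$, then*
$$c_k\ge|F_k|z_k^2+\tfrac14(g_k-u_k),\tag{11}$$
$$u_k+u_{k+1}\le g_{k+1}+2d_{k+1}.\tag{12}$$

*Proof.* Let $\beta=\frac14-z_k^2\in[0,\frac14]$. At every other base in layer $k$, we have $\min(z^2,1)\ge(1-|z_k|)^2\ge\frac14+\beta$. Therefore
$$c_k\ge\tfrac14N_k-\beta(n_k-o_k)\ge\tfrac14N_k-\beta(|F_k|+u_k),$$
which implies (11).

For $S=(S^-,S^+)$, put $\Delta(S)=|S^-|+|S^+|-|S^-+S^+|$. This function is non-negative and $2$-Lipschitz for the $\ell^1$ norm.

Let $S^-$ and $S^+$ be the total fluxes in layer $k$ whose heads have height $\le y_k$ and $>y_k$, respectively. Each contains exactly one of the two edges based at $(k\delta,y_k)$. Thus $|S^-|+|S^+|\ge n_k-o_k$, and $u_k\le\Delta(S)$.

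Let $\tilde S^-$ and $\tilde S^+$ be the total fluxes in layer $k+1$ whose bases have height $\le y_k$ and $>y_k$. Then $\|S-\tilde S\|_1\le d_{k+1}$ and $\Delta(\tilde S)\le g_{k+1}$. One of these two sums contains no edge based at $((k+1)\delta,y_{k+1})$, so also $\Delta(\tilde S)\le2\min|\tilde S^\pm|\le2o_{k+1}$. Hence
$$u_k\le\min(g_{k+1},2o_{k+1})+2d_{k+1}.$$
The minimum equals $g_{k+1}-u_{k+1}$, which proves (12). □

*Step 1: Localization.* Replace $w_e$ by $\chi(x_e)w_e$, where $\chi\in C_c^1(\mathbb R^2;[0,1])$ equals $1$ near $\Gamma$. The local weak-* limits are unchanged, and $\int q_*\,d|m_w|$ does not increase.

The increase in $D$ is at most a constant times the $|m_w|$-mass of a fixed compact set disjoint from $\Gamma$. This is $o(1)$. We may therefore assume that all fields are supported in one compact set.

*Step 2: Identification of the limit.* Regard $F_k$ and $N_k$ as step functions of $t$. Since $|F_k-F_{k-1}|\le d_k$, a subsequence of the former converges in $L^1$ to some $F$ with $\operatorname{Var}F\le\liminf D$. The latter converge as measures to $\mathbb 1_I\,dt$, so $|F|\le\mathbb 1_I$.

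After a further extraction, $m_w\overset*\rightharpoonup m=V(t)\nu_0$ for a bounded vector function $V$. In the original coordinates, $V_1+V_2=F$.

By (1), $|\langle m,\nabla g\rangle|\le C\|g\|_\infty$. Apply this to
$$g=s\,g_0(t)\,g_1\big((y-\theta(t))/s\big),$$
where $g_0\in C_c^\infty(\operatorname{int}I)$, $g_1\in C_c^\infty(\mathbb R)$, $g_1(0)=0$ and $g_1'(0)=1$. Letting $s\to0$ shows that $V$ is tangent to $\Gamma$. As $\dot\gamma_1+\dot\gamma_2=1$, we obtain $m=F\mu_\gamma$.

*Step 3: The cost of thickness.* Let $\kappa_0$ be Lipschitz, compactly supported in $\operatorname{int}I$, with $0\le\kappa_0\le\kappa$. Since $q_*\ge0$ vanishes on $\Gamma$, Taylor's formula gives, for $t\in I$ and $|y-\theta(t)|\le s$,
$$q_*(t,y)\ge(\kappa(t)-Cs)_+\,\delta^2z^2\ge\delta^2\big(\kappa_0(t)\min(z^2,1)-Cs\big).$$
The mass over $I$ outside this tube tends to $0$. Letting $\delta\to0$ and then $s\to0$, we get
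$$\liminf\delta^{-2}\int q_*\,d|m_w|\ge\liminf\delta\sum_k\kappa_0(k\delta)c_k .$$

Multiply (12) by $\delta\kappa_0((k+1)\delta)$ and sum over $k$. Since $\kappa_0$ is Lipschitz, $u_k\le N_k$, and $M+D$ is bounded,
$$2\delta\sum_k\kappa_0(k\delta)u_k\le\delta\sum_k\kappa_0(k\delta)g_k+O(\delta).$$
Together with (11), this yields
$$\delta\sum_k\kappa_0(k\delta)c_k\ge\delta\sum_k\kappa_0(k\delta)\Big(|F_k|z_k^2+\frac{g_k}8\Big)-O(\delta).$$

By Lemma B.1, the step functions $z_k^2$ converge weak-* in $L^\infty$ to $1/12$ on the support of $\kappa_0$. Since $|F_k|\to|F|$ in $L^1$, the right side tends to
$$\int_I\kappa_0\Big(\frac{|F|}{12}+\frac{1-|F|}8\Big)=\frac1{12}\int_I\kappa_0+\frac1{24}\int_I\kappa_0(1-|F|).$$
Let $\kappa_0$ increase to $\kappa$ on $\operatorname{int}I$, and use $\int_I\kappa=24E_0$. □

## References

[1] M. Arthaud, A. Chambolle & V. Duval. *A variational method for curve extraction with curvature-dependent energies*. 2025. arXiv:2512.01494.

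[2] N. Boumal, V. Voroninski & A. S. Bandeira. 'The non-convex Burer–Monteiro approach works on smooth semidefinite programs'. In: *Advances in Neural Information Processing Systems* 29 (2016).

[3] K. Bredies & H. K. Pikkarainen. 'Inverse problems in spaces of measures'. In: *ESAIM: Control, Optimisation and Calculus of Variations* 19.1 (2013), pp. 190–218.

[4] M. Burger & S. Osher. 'Convergence rates of convex variational regularization'. In: *Inverse Problems* 20.5 (2004), pp. 1411–1421.

[5] Q. Denoyelle, V. Duval, G. Peyré & E. Soubies. *The Sliding Frank-Wolfe Algorithm and its Application to Super-Resolution Microscopy*. 2018. arXiv:1811.06416.

[6] V. Duval & G. Peyré. *Sparse Spikes Deconvolution on Thin Grids*. 2015. arXiv:1503.08577.

[7] L. Kuipers & H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[8] B. Laville, L. Blanc-Féraud & G. Aubert. 'Off-the-Grid Curve Reconstruction through Divergence Regularization: An Extreme Point Result'. In: *SIAM Journal on Imaging Sciences* 16.2 (2023), pp. 867–885.

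[9] B. Laville, L. Blanc-Féraud & G. Aubert. 'A Γ-Convergence Result and An Off-the-Grid Charge Algorithm for Curve Reconstruction in Inverse Problems'. In: *Journal of Mathematical Imaging and Vision* 66.4 (2024), pp. 572–583.

[10] A. D. Tsafack, L. Blanc-Féraud & G. Aubert. *Curve Reconstruction in Inverse Problems: From Divergence-Measure Vector Fields to Density Lebesgue Measures*.
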